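\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,enumerate,fullpage}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\DX}{D_{\mathcal{X}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\uo}{u_{\mathrm{out}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Stochastic Alternating Directions with Near-Optimal Feasibility\\ on Every Sample Path}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study two-block convex problems with a nonsmooth stochastic objective and linear equality constraints, in the setting of the Stochastic ADMM of Ouyang, He and Gray. From $t$ samples and $t$ pairs of ADMM subproblems, our method returns a non-averaged iterate with objective error $O(1/\sqrt t)$ and with feasibility violation $O(\log\log t/t)$ on every sample path. The best earlier pathwise rate that we know of at this objective accuracy is $O(t^{-3/4})$, proved for smooth problems with bounded gradients and a Lagrange multiplier. We use none of these three conditions. A second moment bound on the subgradients suffices, even for an exponential tail bound on the objective error. If a multiplier exists, $\log\log t$ can be reduced to $\log\log^* t$ at the same expected objective rate. Both exponents of $t$ are optimal.
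\end{abstract}

\section{Introduction}
The Alternating Direction Method of Multipliers (ADMM) handles a linear constraint between two blocks of variables by updating one block at a time. Ouyang, He and Gray \cite{ohg} extended it to nonsmooth expectations and proved an $O(1/\sqrt t)$ rate for the objective error plus the feasibility violation of the averaged iterates. Later work accelerated the smooth part of the objective \cite{as} and gave non-ergodic rates for smooth problems with growing batches \cite{deng}. For nonsmooth problems with a Lagrange multiplier, Boob and Khalafi \cite{bk} obtained the expected rate $O(1/\sqrt t)$ for both errors at the last iterate.

Since the constraint contains no noise, one may hope to satisfy it faster, and with certainty. The closest result is due to Lu and Xiao \cite[Theorem 1]{lx}. Their penalty method, which also covers nonlinear constraints, has expected objective error $O(1/\sqrt t)$ and violation $O(t^{-3/4})$ on every sample path. They assume a smooth expectation, uniformly bounded stochastic gradients and a multiplier. In deterministic simple bilevel optimization, multipliers can be avoided at the cost of a logarithmic factor by bisecting on the objective level \cite{wsj,zcxz}. Those methods use exact objective values, which are unavailable here.

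\subsection{Stochastic Setting}
The problem is
\begin{equation}\label{eq:problem}
\min_{x\in\X,\,y\in\Y}\ \E_\xi\,\theta_1(x,\xi)+\theta_2(y)\quad\text{s.t.}\quad Ax+By=b,
\end{equation}
with $\X\subset\R^{d_1}$ compact and convex, $\Y\subset\R^{d_2}$ closed and convex, and $b\in\R^m$. The functions $\theta_1(x)\equiv\E_\xi\theta_1(x,\xi)$ and $\theta_2$ are real-valued and convex, and independent copies of $\xi$ can be drawn.

In the notation below, Theorem 1 of \cite{ohg} says that Stochastic ADMM with penalty $\beta$ produces an average $\bar u_t$ with
\begin{equation}\label{eq:old}
\E\big[\theta(\bar u_t)-\theta_*+\rho\|r(\bar u_t)\|\big]\le\frac{\sqrt2\DX M}{\sqrt t}+\frac{\beta\|B(y_0-y_*)\|^2+\rho^2/\beta}{2t}\qquad\text{for all }\rho>0.
\end{equation}
If the subgradients are also sub-Gaussian, the bound holds with probability $1-2e^{-\Omega}$ once its first term is multiplied by $O(1+\Omega)$.

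\subsection{Our Contributions}
Theorem \ref{thm:main} strengthens this result in three ways, using the same kinds of subproblems.
\begin{itemize}
\item The violation is $O(\log\log t/t)$ for every realization of the noise, while the objective rate stays $O(1/\sqrt t)$. No multiplier or constraint qualification is needed.
\item The exponential tail bound holds without the sub-Gaussian assumption.
\item The output is the last iterate of one run, so it keeps any sparsity that the $y$-subproblem creates.
\end{itemize}
Theorem \ref{thm:mult} sharpens the pathwise rate to $O(\log\log^*t/t)$ when a multiplier exists. Theorem \ref{thm:lower} shows that the order $1/t$ cannot be beaten. It also shows that no tuning of the algorithm of \cite{ohg} gets below $t^{-3/4}$ while keeping the optimal objective rate.

The key step is Lemma \ref{lem:pair}. A large residual at penalty $\beta$ certifies that the penalized minimum lies well below the constrained one. This margin pays for the optimization error at penalty $2\beta$, however large $\beta$ is.

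Several ingredients are borrowed. Accelerated alternating minimization of a quadratic penalty appears in \cite{td}; see also \cite{ll}. Our placement of the subgradient query follows \cite{ns,cut}, and clipping as a route to tail bounds follows \cite{nntj,gdg}. Choosing a regularization parameter from the residual is Morozov's discrepancy principle \cite{mor}. Carmon and Hinder \cite{ch} used bisection on a logarithmic grid to tune stochastic gradient descent.

\subsection{Notations}
Norms are Euclidean, and $z_+=\max\{z,0\}$. For $u=(x,y)$ and $\beta>0$, let
\[
\theta(u)=\theta_1(x)+\theta_2(y),\qquad r(u)=Ax+By-b,\qquad F_\beta(u)=\theta(u)+\frac\beta2\|r(u)\|^2 .
\]
Let $u_*=(x_*,y_*)$ solve (\ref{eq:problem}), and put $\theta_*=\theta(u_*)$. Fix starting points $x_0\in\X$ and $y_0\in\R^{d_2}$, and known positive bounds
\[
\DX\ge\operatorname{diam}\X,\qquad D\ge\max_{x\in\X}\|Ax+By_0-b\| .
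\]
For example, $\|r(x_0,y_0)\|+\|A\|\DX$ bounds this maximum. The \emph{penalty gap} and its normalized value are
\[
V(\beta)=\theta_*-\min_{\X\times\Y}F_\beta,\qquad \Gamma=\frac{V(\DX M/D^2)}{\DX M},
\]
with $M$ as in Assumption \ref{a:mom}. Both are finite by Lemma \ref{lem:V}, and the algorithm uses neither. If $\theta_2=0$, then $\Gamma\le1$.

\subsection{Assumptions}
The following conditions hold throughout. The first is the weaker moment assumption of \cite{ohg}. The second makes the problem and the iteration well defined.

\begin{assumption}\label{a:mom}
For each $x\in\X$, the stochastic subgradient $\theta_1'(x,\xi)$ has mean $\theta_1'(x)\in\partial\theta_1(x)$ and satisfies $\E\|\theta_1'(x,\xi)\|^2\le M^2$, where $M>0$.
\end{assumption}

\begin{assumption}\label{a:exist}
Problem (\ref{eq:problem}) has a solution. For every $\beta>0$ and $z\in\R^m$, the function $\theta_2(y)+\frac\beta2\|By-z\|^2$ has a minimizer over $\Y$, which we select measurably.
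\end{assumption}

\section{Stochastic Alternating Direction Algorithm with Penalty Search}
The method of \cite{ohg} starts from $\lambda_0=0$ and iterates
\begin{equation}\label{eq:sadmm}
\begin{split}
x_{k+1}&=\arg\min_{x\in\X}\ \ip{\theta_1'(x_k,\xi_{k+1})}{x}+\frac\beta2\|r(x,y_k)-\lambda_k/\beta\|^2+\frac{\|x-x_k\|^2}{2\eta_{k+1}},\\
y_{k+1}&=\arg\min_{y\in\Y}\ \theta_2(y)+\frac\beta2\|r(x_{k+1},y)-\lambda_k/\beta\|^2,\qquad
\lambda_{k+1}=\lambda_k-\beta r(u_{k+1}).
\end{split}
\end{equation}
Alg.~\ref{alg:run} solves subproblems of the same two forms. It replaces the multiplier by extrapolation and clips the subgradients. The map $\Pi$ is the projection onto the ball with center $x_0$ and radius $\DX$.

\begin{algorithm}[ht]
\caption{\textsf{Run}$(\beta,n,\eps)$}\label{alg:run}
\begin{algorithmic}
\STATE 0. Set $c=n\eps/\DX$, $\gamma=n^2\eps/\DX^2$, $s_0=0$, $p_0=x_0$, $q_0=y_0$.
\FOR{$k=1,\dots,n$}
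\STATE 1. $s_k=\frac12\big(1+\sqrt{1+4s_{k-1}^2}\big)$.
\STATE 2. $\hat x_k=x_{k-1}+(p_{k-1}-x_{k-1})/s_k$ and $\hat y_k=y_{k-1}+(q_{k-1}-y_{k-1})/s_k$.
\STATE 3. $x_k=\arg\min_{x\in\X}\ \frac\beta2\|r(x,\hat y_k)\|^2+\frac\gamma2\|x-\hat x_k\|^2$.
\STATE 4. $y_k=\arg\min_{y\in\Y}\ \theta_2(y)+\frac\beta2\|r(x_k,y)\|^2$.
\STATE 5. $a_k=x_{k-1}+s_k(x_k-x_{k-1})$ and $q_k=y_{k-1}+s_k(y_k-y_{k-1})$.
\STATE 6. Draw a fresh $\xi_k$ and set $g_k=\theta_1'(x_k,\xi_k)/\max\{1,\|\theta_1'(x_k,\xi_k)\|/c\}$.
\STATE 7. $p_k=\Pi(a_k-s_kg_k/\gamma)$.
\ENDFOR
\STATE Return $u_n=(x_n,y_n)$.
\end{algorithmic}
\end{algorithm}

A small penalty may leave a large residual, while a large one slows progress on the objective. Alg.~\ref{alg:search} first tries a default penalty. If the residual is too large, it looks for two neighboring penalties of which the smaller fails a residual test and the larger passes. The test outcomes need not be monotone in the penalty.

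\begin{algorithm}[ht]
\caption{\textsf{Penalty Search}}\label{alg:search}
\begin{algorithmic}
\STATE Input: a budget $t\ge30$, a confidence parameter $\omega\ge1$, and a grid with $Q_0=1$ and $Q_j\ge2^j$.
\STATE 0. Let $L$ be the least positive integer with $Q_{2^L-1}\ge t^4/2$. Set
\[
n=\Big\lfloor\frac t{2L}\Big\rfloor,\quad N=Ln,\quad \eps=\frac{\DX M}{\sqrt{\omega N}},\quad \beta_j=\frac{2\omega\eps N^2}{D^2}Q_j .
\]
A run \emph{passes} if its output $u$ has $\|r(u)\|\le16D/n$, and \emph{fails} otherwise.
\STATE 1. $u^{(0)}=\textsf{Run}(\beta_0,N,\eps)$. If this run passes, return $\uo=u^{(0)}$.
\STATE 2. Set $\mathit{lo}=0$ and $\mathit{hi}=2^L$.
\FOR{$i=1,\dots,L$}
\STATE 3. $j=(\mathit{lo}+\mathit{hi})/2$ and $u^{(j)}=\textsf{Run}(\beta_j,n,\eps)$. Set $\mathit{hi}=j$ if this run passes, and $\mathit{lo}=j$ if it fails.
\ENDFOR
\STATE 4. Return $\uo=u^{(\mathit{hi})}$ if some run passed, and $\uo=u^{(\mathit{lo})}$ otherwise.
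\end{algorithmic}
\end{algorithm}

The search uses at most $2N\le t$ samples and as many subproblems of each kind. It never evaluates the objective.

\section{Main Results of Convergence Rates}
We first describe a single run. All of its randomness enters through one variable $Z$, whose bounds do not depend on the penalty.

\begin{lemma}\label{lem:run}
Let $n\ge3$ and $\nu\equiv\DX^2M^2/(n\eps^2)\ge1$. For $u_n=\textsf{Run}(\beta,n,\eps)$ there is a random variable $Z$ with
\begin{equation}\label{eq:Z}
0\le Z\le(2\nu+11n)\eps,\qquad \E e^{Z/(6\eps)}\le e^{2\nu},
\end{equation}
such that on every sample path
\begin{align}
F_\beta(u_n)-\theta_*&\le-V(2\beta)+\frac{4\beta D^2}{n^2}+Z,\label{eq:val}\\
\|r(u_n)\|^2&\le\frac{16D^2}{n^2}+\frac{12V(2\beta)+4Z}{\beta}.\label{eq:res}
\end{align}
\end{lemma}

The term $4\beta D^2/n^2$ grows with the penalty. A failure at the preceding penalty more than cancels it.

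\begin{lemma}\label{lem:pair}
Let $u$ and $u'$ come from runs as in Lemma \ref{lem:run}, with penalties $\beta$ and $2\beta$, lengths at least $n$, and noise variables $Z$ and $Z'$. Whenever $\|r(u)\|>16D/n$,
\[
\theta(u')-\theta_*\le Z'+\frac Z6-\frac{2\beta D^2}{n^2}.
\]
\end{lemma}

The remaining negative term absorbs the extra noise of the short runs. As a result, the search costs only a constant factor in the objective.

\begin{theorem}\label{thm:main}
Use Alg.~\ref{alg:search} with $Q_j=2^j$, so that $L=\lceil\log_2\log_2t\rceil+2$. For every $t\ge30$ and $\omega\ge1$, the output $\uo\in\X\times\Y$ has the following properties.
\begin{enumerate}[(i)]
\item On every sample path,
\[
\|r(\uo)\|\le\frac Dt\max\Big\{43L,\ \frac{\sqrt\Gamma}t\Big\}.
\]
\item $\E\big[(\theta(\uo)-\theta_*)_+\big]\le60\,\DX M\sqrt{\omega/t}$.
\item For every $\Omega>0$,
\[
\mathrm{Prob}\Big\{\theta(\uo)-\theta_*>\frac{12(5\omega+\Omega)\DX M}{\sqrt{\omega t}}\Big\}\le e^{-\Omega}.
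\]
\end{enumerate}
\end{theorem}

\begin{remark}
Take $\omega=1$ and $t\ge\max\{30,\sqrt\Gamma\}$. Then one output satisfies
\[
\E\big[(\theta(\uo)-\theta_*)_++\rho\|r(\uo)\|\big]\le\frac{60\DX M}{\sqrt t}+\frac{43L\rho D}{t}\qquad\text{for all }\rho\ge0 .
\]
The bound (\ref{eq:old}) becomes linear in $\rho$ only if $\beta$ is retuned for each $\rho$. It also lets a negative objective error offset the violation, which the positive part rules out. In exchange, our constants are larger, and the known bound $D$ replaces $\|B(y_0-y_*)\|\le D$.
\end{remark}

\begin{remark}
With $\omega=1$, part (iii) covers all confidence levels at once. For a prescribed $\Omega\ge1$, the choice $\omega=\Omega$ gives the error $72\DX M\sqrt{\Omega/t}$. If the budget is unknown, use the budgets $32,64,128,\dots$ in turn. At any time $t\ge32$ the last completed budget exceeds $t/4$, so the same rates hold.
\end{remark}

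\subsection{Extension: Problems with a Lagrange Multiplier}
Call $\lambda_*$ a multiplier if $\theta(u)-\ip{\lambda_*}{r(u)}\ge\theta_*$ on $\X\times\Y$. When one exists and $t$ is large, only a large deviation of the noise can make a run fail. This permits a much sparser grid. The \emph{tower grid} is $Q_0=1$, $Q_{j+1}=2^{Q_j}$, and $\log^*t$ is the first index at which it reaches $t$.

\begin{theorem}\label{thm:mult}
Let $\lambda_*$ be a multiplier and let $t\ge\max\{30,\,2\|\lambda_*\|^2D^2/(\DX M)^2\}$. Use Alg.~\ref{alg:search} with the tower grid and $\omega=1$. Then on every sample path
\[
\|r(\uo)\|\le\frac{43D}{t}\big\lceil\log_2(2+\log^*t)\big\rceil .
\]
Moreover, $\E[(\theta(\uo)-\theta_*)_+]\le35\DX M/\sqrt t$ and $\E\|r(\uo)\|\le18D/t$.
\end{theorem}

Here the objective is also controlled from below, since $\theta(\uo)-\theta_*\ge-\|\lambda_*\|\|r(\uo)\|$. The new content is the pathwise bound. Given a multiplier, an $O(1/t)$ \emph{expected} violation already follows from (\ref{eq:old}) with $\beta$ and $\rho$ of order $\sqrt t$.

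\subsection{Lower Bounds}
The objective rate $\DX M/\sqrt t$ is optimal even without the equality constraint \cite{ny}. The next theorem concerns feasibility. Its first part is a standard chain argument in the style of \cite{ny,ws}, included to cover our oracle model.

\begin{theorem}\label{thm:lower}
Fix $t\ge1$.
\begin{enumerate}[(i)]
\item Consider a deterministic method that accesses $\X$ and $\Y$ through at most $2t$ subproblems of the forms in (\ref{eq:sadmm}), with arbitrary centers and positive parameters, and returns $u\in\X\times\Y$. For every $D>0$ there is an instance with $\theta\equiv0$ on which $\|r(u)\|\ge D/(2t+1)$.
\item Fix any $\beta>0$ and any stepsizes $\eta_k>0$ in (\ref{eq:sadmm}). There are two noise-free instances with $M=1$ and $\DX=D=\sqrt2$ such that every $u\in\operatorname{conv}\{x_0,\dots,x_t\}\times\Y$ satisfies
\[
\|r(u)\|\ge\min\{1,(\beta t)^{-1/2}\}\ \text{ on the first},\qquad
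\theta(u)-\theta_*\ge\min\Big\{\frac12,\frac\beta{4t}\Big\}\ \text{ on the second}.
\]
\end{enumerate}
\end{theorem}

Part (i) applies to Alg.~\ref{alg:search}, which is deterministic in the absence of noise. By part (ii), a uniform $O(1/\sqrt t)$ objective bound for (\ref{eq:sadmm}) forces $\beta=O(\sqrt t)$. Its worst-case violation is then at least of order $t^{-3/4}$.

\section{Summary and Future Work}
Choosing the penalty from observed residuals gives the optimal stochastic rate for the objective together with a nearly optimal pathwise rate for feasibility. A factor $\log\log t$ still separates our upper and lower feasibility bounds, or $\log\log^*t$ when a multiplier exists. We have not determined how far these factors can be reduced. Adaptation to an unknown $D$ and inexact subproblems also remain to be studied.

\section{Appendix}
\subsection{Doubling Relation for the Penalty Gap}
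\begin{lemma}\label{lem:V}
$F_\beta$ attains its minimum on $\X\times\Y$. The function $V$ is nonnegative and nonincreasing, and $V(\beta)\le2V(2\beta)$.
\end{lemma}
\begin{proof}
By Assumption \ref{a:exist}, $x\mapsto\min_{y\in\Y}\{\theta_2(y)+\frac\beta2\|r(x,y)\|^2\}$ is finite and convex on $\R^{d_1}$, hence continuous. Since $\|\theta_1'(x)\|\le M$, the function $\theta_1$ is Lipschitz on the compact set $\X$. So the minimum is attained. We have $V\ge0$ because $F_\beta(u_*)=\theta_*$, and $V$ is nonincreasing because $F_\beta$ is nondecreasing in $\beta$.

Let $u$ minimize $F_\beta$ and put $v=(u+u_*)/2$. Then $r(v)=r(u)/2$, so
\[
-V(2\beta)\le F_{2\beta}(v)-\theta_*\le\frac{\theta(u)-\theta_*}2+\frac\beta4\|r(u)\|^2=-\frac{V(\beta)}2 .\qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{lem:run}}
\begin{proof}
The sequence $s_k$ is increasing, with $s_1=1$, $s_k^2-s_k=s_{k-1}^2$ and $s_k\ge k/2$. In particular, $\sum_{k=1}^n s_k=s_n^2$. Write $G(u)=\theta_2(y)+\frac\beta2\|r(u)\|^2$ and $\delta_k=g_k-\theta_1'(x_k)$.

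\emph{One pair of subproblems.} Take $v=(x',y')\in\X\times\Y$. Put $r_k=r(u_k)$, $d=B(y_k-\hat y_k)$ and $w=r_k-r(v)$. Optimality in Lines 3 and 4 gives
\begin{align*}
\beta\ip{r_k-d}{A(x_k-x')}&\le\gamma\ip{\hat x_k-x_k}{x_k-x'},\\
\theta_2(y_k)-\theta_2(y')+\beta\ip{r_k}{B(y_k-y')}&\le0 .
\end{align*}
Since $w=A(x_k-x')+B(y_k-y')$, their sum is
\[
\theta_2(y_k)-\theta_2(y')+\beta\ip{r_k}{w}\le\beta\ip dw-\beta\ip d{B(y_k-y')}+\gamma\ip{\hat x_k-x_k}{x_k-x'} .
\]
Use $2\ip{r_k}w=\|r_k\|^2-\|r(v)\|^2+\|w\|^2$ and $2\ip dw\le\|d\|^2+\|w\|^2$, and expand the last two inner products into squares. The terms $\|d\|^2$ and $\|w\|^2$ cancel, leaving
\begin{equation}\label{eq:pairstep}
\begin{split}
G(u_k)-G(v)\le{}&\frac\beta2\big(\|B(\hat y_k-y')\|^2-\|B(y_k-y')\|^2\big)\\
&+\frac\gamma2\big(\|\hat x_k-x'\|^2-\|x_k-x'\|^2-\|x_k-\hat x_k\|^2\big).
\end{split}
\end{equation}

\emph{Telescoping.} Fix a nonrandom minimizer $u=(x,y)$ of $F_{2\beta}$. Choose $v=u_{k-1}+(u-u_{k-1})/s_k$. This point lies in $\X\times\Y$, also for $k=1$, where it equals $u$. We have
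\[
s_k(\hat x_k-x')=p_{k-1}-x,\quad s_k(x_k-x')=a_k-x,\quad s_k(\hat y_k-y')=q_{k-1}-y,\quad s_k(y_k-y')=q_k-y .
\]
Multiplying (\ref{eq:pairstep}) by $s_k^2$ and using convexity of $G$ gives
\begin{equation}\label{eq:G}
\begin{split}
s_k^2G(u_k)-s_{k-1}^2G(u_{k-1})-s_kG(u)\le{}&\frac\beta2\big(\|B(q_{k-1}-y)\|^2-\|B(q_k-y)\|^2\big)\\
&+\frac\gamma2\big(\|p_{k-1}-x\|^2-\|a_k-x\|^2-\|a_k-p_{k-1}\|^2\big).
\end{split}
\end{equation}
Apply the subgradient inequality at $x_k$ to $x_{k-1}$ and to $x$, with weights $s_{k-1}^2$ and $s_k$:
\begin{equation}\label{eq:th1}
\begin{split}
&s_k^2\theta_1(x_k)-s_{k-1}^2\theta_1(x_{k-1})-s_k\theta_1(x)\le s_k\ip{\theta_1'(x_k)}{a_k-x}\\
&\qquad=s_k\ip{g_k}{a_k-x}+s_k\ip{\delta_k}{p_{k-1}-a_k}+s_k\ip{\delta_k}{x-p_{k-1}} .
\end{split}
\end{equation}
Since $\Pi$ is nonexpansive and fixes $x$, Line 7 and Young's inequality give
\begin{align*}
s_k\ip{g_k}{a_k-x}&\le\frac\gamma2\big(\|a_k-x\|^2-\|p_k-x\|^2\big)+\frac{s_k^2\|g_k\|^2}{2\gamma},\\
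s_k\ip{\delta_k}{p_{k-1}-a_k}&\le\frac\gamma2\|a_k-p_{k-1}\|^2+\frac{s_k^2\|\delta_k\|^2}{2\gamma}.
\end{align*}
Add (\ref{eq:G}) and (\ref{eq:th1}), sum over $k$, and divide by $s_n^2\ge n^2/4$. With $\|\delta_k\|^2\le2\|g_k\|^2+2M^2$, we obtain
\begin{equation}\label{eq:sum}
F_\beta(u_n)-F_\beta(u)\le\frac{2\beta\|B(y_0-y)\|^2}{n^2}+S,
\end{equation}
where
\[
S=2\eps+\sum_{k=1}^n\Big[\frac{3\|g_k\|^2+2M^2}{2\gamma}+\frac{s_k}{s_n^2}\ip{\delta_k}{x-p_{k-1}}\Big].
\]
Now $\|B(y_0-y)\|=\|r(x,y_0)-r(u)\|\le D+\|r(u)\|$. As $n\ge3$, the first term on the right of (\ref{eq:sum}) is at most $4\beta D^2/n^2+\frac\beta2\|r(u)\|^2$. Also $F_\beta(u)+\frac\beta2\|r(u)\|^2=\theta_*-V(2\beta)$. Hence (\ref{eq:val}) holds for any $Z\ge S$.

By Lemma \ref{lem:V}, $F_{\beta/2}(u_n)\ge\theta_*-V(\beta/2)\ge\theta_*-4V(2\beta)$. Together with (\ref{eq:val}), this gives
\[
\frac\beta4\|r(u_n)\|^2=F_\beta(u_n)-F_{\beta/2}(u_n)\le3V(2\beta)+\frac{4\beta D^2}{n^2}+Z,
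\]
which is (\ref{eq:res}).

\emph{The noise.} Let $\E_k$ denote expectation given $\xi_1,\dots,\xi_{k-1}$, which determine $x_k$ and $p_{k-1}$. Define
\[
h_k=\frac{g_k}c,\qquad v_k=\frac{s_kc}{s_n^2\eps}(x-p_{k-1}),\qquad \zeta_k=\frac32\|h_k\|^2+\ip{h_k-\E_kh_k}{v_k}.
\]
Then $\|h_k\|\le1$ and $\E_k\|h_k\|^2\le\nu/n$. Since $\|x-p_{k-1}\|\le2\DX$, we also have $\|v_k\|\le4$.

The inequality $(z-c)_+\le z^2/(4c)$ bounds the clipping bias: $\|\E_k\delta_k\|\le M^2/(4c)$. The weights $s_k/s_n^2$ sum to one, so the bias contributes at most $\DX M^2/(2c)=\nu\eps/2$ to $S$. Using $c^2/\gamma=\eps$ and $nM^2/\gamma=\nu\eps$, we get
\[
S\le Z\equiv\eps\Big(2+\frac{3\nu}2+\sum_{k=1}^n\zeta_k\Big)_+ .
\]
The first part of (\ref{eq:Z}) follows from $\zeta_k\le19/2$ and $n\ge3$.

For the second part, let $\chi_k=\frac16\big(\frac32\|h_k\|^2+\ip{h_k}{v_k}\big)$, so that $|\chi_k|\le\|h_k\|\le1$. Since $e^z\le1+z+z^2$ for $|z|\le1$,
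\[
\E_ke^{\zeta_k/6}=e^{-\ip{\E_kh_k}{v_k}/6}\,\E_ke^{\chi_k}\le\exp\Big(\frac14\E_k\|h_k\|^2+\E_k\chi_k^2\Big)\le e^{5\nu/(4n)} .
\]
Successive conditioning yields $\E e^{Z/(6\eps)}\le1+e^{1/3+3\nu/2}$. This is at most $e^{2\nu}$ for $\nu\ge1$, because $e^{-2}+e^{-1/6}<1$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:pair}}
\begin{proof}
Inequalities (\ref{eq:val}) and (\ref{eq:res}) remain true if the length of a run is replaced by its lower bound $n$. From (\ref{eq:res}) and $\|r(u)\|^2>256D^2/n^2$ we get $V(2\beta)\ge20\beta D^2/n^2-Z/3$. Lemma \ref{lem:V} then gives $V(4\beta)\ge10\beta D^2/n^2-Z/6$. By (\ref{eq:val}) at penalty $2\beta$,
\[
\theta(u')-\theta_*\le-V(4\beta)+\frac{8\beta D^2}{n^2}+Z'\le Z'+\frac Z6-\frac{2\beta D^2}{n^2}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\begin{proof}
For any admissible grid, $L\le\lceil\log_2\log_2t\rceil+2\le t/6$. Therefore
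\begin{equation}\label{eq:par}
n\ge3,\qquad N=Ln\ge\frac{3t}8,\qquad\frac{\beta_jD^2}{n^2}=2\omega\eps L^2Q_j .
\end{equation}
Each run uses fresh samples, so Lemma \ref{lem:run} applies conditionally on the earlier runs. The first run has $\nu=\omega$, and the others have $\nu=\omega L$.

(i) This part holds for any admissible grid. If some run passes, then $\|r(\uo)\|\le16D/n\le43LD/t$.

Otherwise the output has index $j=2^L-1$, and $Q_j\ge t^4/2\ge n$. Its noise variable satisfies $Z\le(2\omega L+11n)\eps\le13\omega\eps N$. Hence $4Z/\beta_j\le26D^2/(NQ_j)\le26D^2/n^2$. Since the run failed, (\ref{eq:res}) gives
\[
\|r(\uo)\|^2\le\frac{42D^2}{n^2}+\frac{12V(2\beta_j)}{\beta_j}\le\frac15\|r(\uo)\|^2+\frac{12V(2\beta_j)}{\beta_j}.
\]
Moreover, $\beta_j\ge N^{3/2}t^4\DX M/D^2\ge15t^4\DX M/D^2$. In particular, $V(2\beta_j)\le\Gamma\DX M$. It follows that
\begin{equation}\label{eq:allfail}
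\frac{256D^2}{n^2}<\|r(\uo)\|^2\le\frac{15V(2\beta_j)}{\beta_j}\le\frac{\Gamma D^2}{t^4},
\end{equation}
which proves (i).

(ii) and (iii). Let $Z_0,\dots,Z_L$ be the noise variables in order of execution, with $Z_i=0$ for a run that is not executed. Put $R=\theta(\uo)-\theta_*$. There are three cases.
\begin{itemize}
\item The first run passes. Then (\ref{eq:val}) gives $R\le8\omega\eps+Z_0$.
\item The first run fails and a later one passes. At the end $\mathit{hi}=\mathit{lo}+1$, the run with index $\mathit{lo}$ has failed, and $\beta_{\mathit{hi}}=2\beta_{\mathit{lo}}$. Lemma \ref{lem:pair} and (\ref{eq:par}) give
\begin{equation}\label{eq:case}
R\le\frac76\max_iZ_i-4\omega\eps L^2 .
\end{equation}
\item All runs fail. Subtracting the penalty term in (\ref{eq:val}) gives $R\le Z_L+(4-128)\beta_{\mathit{lo}}D^2/n^2$. So (\ref{eq:case}) holds again.
\end{itemize}
Thus on every sample path
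\[
e^{R_+/(7\eps)}\le1+e^{8\omega/7}e^{Z_0/(6\eps)}+e^{-4\omega L^2/7}\sum_{i=0}^Le^{Z_i/(6\eps)} .
\]
Take expectations and use (\ref{eq:Z}). Since $L+1\le e^{\omega L}$ and $3L-4L^2/7\le63/16<4$,
\[
\E e^{R_+/(7\eps)}\le1+e^{22\omega/7}+e^{\omega(3L-4L^2/7)}\le1+2e^{4\omega}\le e^{5\omega}.
\]
Finally, $7\eps\le12\DX M/\sqrt{\omega t}$ by (\ref{eq:par}). Jensen's inequality gives (ii), and Markov's inequality gives (iii).
\end{proof}

\subsection{Proof of Theorem \ref{thm:mult}}
\begin{proof}
The multiplier inequality implies $V(\beta)\le\|\lambda_*\|^2/(2\beta)$. With the condition on $t$ and (\ref{eq:par}), this gives
\begin{equation}\label{eq:mult}
\Gamma\le\frac t4,\qquad\frac{12V(2\beta_j)}{\beta_j}\le\frac{3\|\lambda_*\|^2}{\beta_0^2}\le\frac{D^2}{N^2}.
\end{equation}
The first bound contradicts (\ref{eq:allfail}), so some run always passes. Hence $\|r(\uo)\|\le43LD/t$. Since $Q_{1+\log^*t}\ge2^t\ge t^4$, we have $L\le\lceil\log_2(2+\log^*t)\rceil$.

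The output passes the test, and it differs from $u^{(0)}$ only if the first run fails. Therefore $\|r(\uo)\|\le\|r(u^{(0)})\|$. By Jensen's inequality, (\ref{eq:Z}) implies $\E Z\le12\nu\eps$. Then (\ref{eq:res}) and (\ref{eq:mult}) give
\[
\E\|r(u^{(0)})\|^2\le(16+1+24)\frac{D^2}{N^2}\le\Big(\frac{18D}t\Big)^2 .
\]

It remains to bound the objective. No index is tested twice. We may therefore generate independent runs for all indices in advance and let the search read those it needs, without changing the law of the output. Let $Z^{(j)}$ be the noise variable at index $j$, and let $E_j$ be the event that this run fails. On $E_j$, (\ref{eq:res}), (\ref{eq:mult}) and (\ref{eq:par}) give
\[
Z^{(j)}>\frac{239}4\cdot\frac{\beta_jD^2}{n^2}\ge6\eps\cdot19L^2Q_j .
\]
Hence $\mathrm{Prob}(E_j)\le e^{2L-19L^2Q_j}\le e^{-17L^2Q_j}$.

Index $j+1$ can be returned only on $E_j$. By (\ref{eq:val}), its objective error is at most $8\eps L^22^{Q_j}+Z^{(j+1)}$, and $Z^{(j+1)}$ is independent of $E_j$. Index $0$ has error at most $8\eps+Z^{(0)}$. Therefore
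\begin{align*}
\E[(\theta(\uo)-\theta_*)_+]&\le20\eps+\sum_{j\ge0}e^{-17L^2Q_j}\big(8L^22^{Q_j}+12L\big)\eps\\
&\le20\eps+20\eps\sum_{j\ge0}e^{-15Q_j}\le21\eps\le\frac{35\DX M}{\sqrt t}.\qedhere
\end{align*}
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
\begin{proof}
(i) Work in $\R^{4t+2}$ with $A=I$, $B=-I$, $b=x_0=y_0=0$ and $\DX=2D$. For orthonormal vectors $e_1,\dots,e_{2t+1}$ chosen below, write $z^i=\ip{e_i}z$. Put $\alpha=D/\sqrt{2t+1}$ and
\[
\X=\{z:\|z\|\le D,\ z^{2i-1}=z^{2i}\ (1\le i\le t)\},\qquad
\Y=\{z:z^1=\alpha,\ z^{2i}=z^{2i+1}\ (1\le i\le t)\}.
\]
Both sets contain $\alpha\sum_ie_i$. Each subproblem is a projection onto one of them, and we may assume that exactly $2t$ are made.

When the $j$th point $z_j$ to be projected is announced, choose $e_j$ orthogonal to $z_1,\dots,z_j$ and $e_1,\dots,e_{j-1}$. Choose $e_{2t+1}$ last, orthogonal to all these vectors and to the output $y$. Then $z_j^i=0$ for $i\ge j$. A projection averages each linked pair of coordinates, and then either rescales the point (for $\X$) or sets its first coordinate to $\alpha$ (for $\Y$). So the $j$th answer depends only on $z_j$ and $e_1,\dots,e_j$, and the construction is consistent.

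The output $(x,y)\in\X\times\Y$ satisfies
\[
\alpha=y^1-y^{2t+1}=\sum_{i=1}^t\big[(y^{2i-1}-x^{2i-1})+(x^{2i}-y^{2i})\big]\le\sqrt{2t}\,\|x-y\| .
\]
Hence $\|r(u)\|=\|x-y\|\ge D/(2t+1)$.

(ii) Let $s=\min\{1,(\beta t)^{-1/2}\}$. Both instances have
\[
\X=[0,1]^2,\quad\Y=\{0\}\times\R,\quad A=\operatorname{diag}(s,1),\quad B=-I,\quad b=0,\quad\theta_2=0,
\]
and start from $x_0=(1,1)$ and $y_0=(0,1)$. For a linear $\theta_1$, the iteration (\ref{eq:sadmm}) separates over the two coordinates, which we denote by superscripts.

First take $\theta_1(x)=-x^1$. Suppose that $x_k^1=1$ and $\lambda_k^1=-\beta sk$ for some $k<t$. The derivative of the $x$-subproblem at $x^1=1$ is $-1+\beta s^2(k+1)\le0$. So $x_{k+1}^1=1$ and $\lambda_{k+1}^1=-\beta s(k+1)$. By induction, $x_k^1=1$ for all $k\le t$, and the first coordinate of $r(u)$ equals $s$.

Next take $\theta_1(x)=gx^2$, a linear function of the second coordinate, with $g=\min\{1,\beta/(2t)\}$. Then $\theta_*=0$. For all $k$ we have $\lambda_k^2=0$ and $y_k^2=x_k^2$. Each step therefore lowers $x_k^2$ by at most $g/\beta\le1/(2t)$. Thus $x_k^2\ge1/2$ for $k\le t$, and $\theta(u)-\theta_*\ge g/2$.
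\end{proof}

\end{document}
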